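\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Worst-case iteration counts and residual peaks of global and block BiCGSTAB in exact arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The BiCGSTAB method and its global and block versions are standard solvers for large linear systems. However, little is known in advance about their iteration counts or about the residual peaks that limit their attainable accuracy. We prove three results for the unmodified methods in exact arithmetic. First, for a symmetric positive definite matrix with condition number $\kappa$ and the default shadow residual, they reach a relative residual $\varepsilon$ within $O(\kappa\log(\kappa/\varepsilon))$ iterations, provided in the block case that no breakdown occurs. Second, the exponent of $\kappa$ is optimal. For every $\alpha<1$, there are a constant $c>0$ and such systems with arbitrarily large $\kappa$ for which the $k$th relative residual norm is at least $ce^{ck}$ for all $k\le\kappa^\alpha$. Thus, the stabilizing steps can destroy the $\sqrt\kappa$ rate of the underlying conjugate gradient method. Third, for a normal matrix with eigenvalues in the open right half-plane and a Gaussian shadow residual, global BiCGSTAB satisfies the eigenvalue bound of GMRES with high probability, up to a factor that is independent of $k$. This factor is quasi-polynomial in the inverse relative separation of the eigenvalues $\lambda$ from each other and from zero, and in the spread of $\mathrm{Re}(1/\lambda)$.
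\end{abstract}

\section{Introduction}

This paper concerns the iterative solution of
\begin{align}
AX=B,\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times s},
\end{align}
by the global BiCGSTAB method (Gl-BiCGSTAB) \cite{JST} and the block BiCGSTAB method (Bl-BiCGSTAB) \cite{EJS}. For $s=1$, both reduce to BiCGSTAB \cite{vdV}. Each iteration consists of a BiCG part, which depends on an initial shadow residual $R_0^\bullet$, and a polynomial part, which is one minimal residual step. The default choice of $R_0^\bullet$ is the initial residual.

Aihara, Imakura, and Morikuni \cite{AIM1} extended the analysis of Greenbaum \cite{Gr} to global and block solvers. Their bounds on the gap between the true and recursively updated residuals contain the largest residual norm that occurs during the iterations. They removed this dependence by cross-interactive residual smoothing; see also \cite{AIM2}. Their work raises two questions about the primary method. One is how large its residual peaks can be. The other is whether, and when, its residual becomes small, because only then does a small gap imply an accurate approximation.

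The known bounds for BiCG and QMR \cite{BC,FN,TY} involve quantities produced by the run, such as the conditioning of the Lanczos basis or the tridiagonal matrix. Joubert \cite{Jo} showed that breakdown of the Lanczos process is avoided for almost all shadow residuals, and Sonneveld \cite{So} proposed a probabilistic model for IDR($s$). For BiCGSTAB, a further difficulty arises even when the BiCG part is the conjugate gradient method (CG). Each minimal residual factor is chosen for the current residual, but it remains in all later residuals, where it may act as an amplifier. We are not aware of an earlier a priori convergence rate for BiCGSTAB, except in the immediate case in which every such factor is a contraction.

In the present study, we determine the worst case for symmetric positive definite (SPD) matrices with condition number $\kappa$ and the default shadow residual. Theorem~\ref{thm:upper} shows that $O(\kappa\log(\kappa/\varepsilon))$ iterations suffice to reach a tolerance $\varepsilon$, unless the block method breaks down. Theorem~\ref{thm:lower} shows that the residual can grow exponentially for $\kappa^\alpha$ iterations, for any $\alpha<1$. Hence, the worst-case exponent of BiCGSTAB is that of steepest descent, rather than that of CG.

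We also show when fast convergence is guaranteed. Theorem~\ref{thm:fast} gives the eigenvalue bound of GMRES for Gl-BiCGSTAB, up to a factor that is independent of $k$ but depends on the separation of the eigenvalues. With a Gaussian shadow residual, it applies to all normal matrices with eigenvalues in the open right half-plane and to some mildly nonnormal ones.

Several of our tools have earlier sources. The zigzag of a gradient method between two eigenvalues goes back to Akaike \cite{Ak}. Arguments that proceed from the small eigenvalues to the large ones are used for the Barzilai--Borwein method \cite{DL}, for which the rate $1-1/\kappa$ is known \cite{LS}. The comparison of a polynomial in Gaussian variables with its gradient is the strong anticoncentration principle of Kane \cite[Lemma~9]{Ka}.

The paper proceeds as follows. In section~\ref{sec2}, we recall the polynomial form of the residuals. In sections~\ref{sec3} and~\ref{sec4}, we prove the upper and lower bounds for SPD matrices. In section~\ref{sec5}, we treat separated eigenvalues. Section~\ref{sec6} contains concluding remarks.

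Throughout, the arithmetic is exact, $\langle X,Y\rangle_F:=\mathrm{tr}(X^\top Y)$, and $\|\cdot\|$ is the Frobenius norm. We take $X_0=O$ and $\|B\|=1$, so that $R_0=B$.

\section{Polynomial form of the residuals}\label{sec2}

Let $R_k^L$ be the $k$th residual of the underlying global or block BiCG method. We write $R_k'$ and $R_k$ for the residuals after the BiCG part and the polynomial part of the $k$th iteration, $k\ge1$. They satisfy \cite{EJS,JST,vdV}
\begin{align}
R_k'=\Omega_{k-1}(A)R_k^L,\qquad R_k=\Omega_k(A)R_k^L,\qquad \Omega_k(x):=\prod_{i=1}^k\Bigl(1-\frac{x}{\xi_i}\Bigr),\label{form}
\end{align}
where the \emph{roots} $\xi_k$ are the reciprocals of the minimal residual parameters:
\begin{align}
\xi_k=\frac1{\omega_k}=\frac{\|AR_k'\|^2}{\langle R_k',AR_k'\rangle_F}.\label{root}
\end{align}
In particular, $\|R_k\|\le\|R_k'\|$.

For the global method, define the linear functional $L(f):=\langle R_0^\bullet,f(A)B\rangle_F$. Let $\pi_k$ be the monic polynomial of degree $k$ with $L(\pi_kf)=0$ whenever $\deg f<k$. Then, $R_k^L=\pi_k(A)B/\pi_k(0)$. No breakdown occurs as long as $\omega_k$, $\pi_k(0)$, and the Hankel determinants $D_k:=\det[L(x^{i+l})]_{0\le i,l<k}$ are nonzero \cite{Gu}.

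If $A$ is SPD and $R_0^\bullet=B$, the BiCG part is global or block CG \cite{OL}. These methods minimize the $A$-norm of the error, and therefore,
\begin{align}
\|R_k^L\|\le\sqrt\kappa.\label{cg}
\end{align}
In this case, the global method never breaks down.

\section{Convergence for positive definite matrices}\label{sec3}

\begin{theorem}\label{thm:upper}
Let $A$ be SPD with condition number $\kappa$, let $R_0^\bullet=B$, and let $K>2\kappa$ be an integer. Suppose that Gl-BiCGSTAB or Bl-BiCGSTAB performs $K$ iterations without breakdown or termination. Then,
\begin{align}
\min_{1\le k\le K}\|R_k\|\le\min_{1\le k\le K}\|R_k'\|\le3\kappa K^{3/2}\,2^{-K/(2\kappa)}.\label{upper}
\end{align}
\end{theorem}

\begin{proof}
Scale $A$ so that its eigenvalues lie in $[1,\kappa]$, and let $P_\lambda$ be its spectral projectors. By \eqref{root}, $\xi_k$ is the mean of the probability distribution whose mass at $\lambda$ is proportional to $\lambda\|P_\lambda R_k'\|^2$. Thus, $1\le\xi_k\le\kappa$.

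Let $C\ge2$ be the largest even integer less than $K/\kappa$. Sort the roots as $\xi_{(1)}\le\dots\le\xi_{(K)}$. Since $\xi_{(K)}<K/C$, there is a least $j$ with $\xi_{(j)}<j/C$. Then,
\begin{align}
j>C,\qquad \xi_{(l)}\ge\max(l,C)/C\quad(l<j).\label{sorted}
\end{align}
Let $k$ be the last iteration that produces one of these $j$ smallest roots. We claim that
\begin{align}
|\Omega_{k-1}(\lambda)|\le K2^{-C/2}\quad\text{for }1\le\lambda\le(1+1/K)\xi_k.\label{claim}
\end{align}

The roots of $\Omega_{k-1}$ include $j-1$ of the $j$ smallest roots. Its other roots are at least $\xi_k\ge\lambda/2$ and contribute factors of modulus at most one. Suppose that $i$ of the $j-1$ roots are less than $\lambda$, and set $u:=C\lambda<j+1$. The $l$th smallest of these $i$ roots contributes at most $(u-l)/\max(l,C)$ by \eqref{sorted}. Each of the remaining $j-1-i$ roots contributes at most $1-u/j$; such roots can exist only if $u<j$.

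If $i<C/2$, then $j-1-i\ge j/2$, and
\[
|\Omega_{k-1}(\lambda)|\le\lambda^ie^{-u/2}\le(\lambda e^{-\lambda})^{C/2}\le2^{-C/2}.
\]
If $i\ge C/2$, set $m:=\lceil u\rceil-1$, so that $i\le m\le j$. As $\prod_{l\le i}l/\max(l,C)\le2^{-C/2}$, we have
\[
|\Omega_{k-1}(\lambda)|\le2^{-C/2}\binom mi\Bigl(1-\frac mj\Bigr)^{j-1-i}.
\]
When $m=j$, we have $i=j-1$, and this bound equals $j2^{-C/2}$. Otherwise, $d:=j-m\ge1$, and
\[
\binom mi\Bigl(\frac dj\Bigr)^{m-i}\Bigl(1-\frac mj\Bigr)^{d-1}\le\frac{(md/j)^{m-i}}{(m-i)!}\,e^{-m(d-1)/j}\le e^{m/j}\le K.
\]
This proves \eqref{claim}.

By Markov's inequality, the eigenvalues in the range of \eqref{claim} carry a mass of at least $1/(K+1)$. From \eqref{form} and \eqref{cg},
\[
\|R_k'\|^2\le\sum_\lambda\lambda\|P_\lambda R_k'\|^2\le(K+1)\kappa K^22^{-C}\|R_k^L\|^2\le2K^3\kappa^22^{-C}.
\]
Since $C\ge K/\kappa-2$, we obtain \eqref{upper}.
\end{proof}

Consequently, the test $\|R_k\|\le\varepsilon\le1/2$ is met within $O(\kappa\log(\kappa/\varepsilon))$ iterations, independently of $n$, $s$, and $B$. The smoothed BiCGSTAB variants of \cite{AIM1,AIM2} apply minimal residual smoothing to the sequence $R_k'$. Their $K$th residual norm is at most $\min_{k\le K}\|R_k'\|$, so \eqref{upper} is also a convergence bound for those methods.

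\section{Exponential growth of the residual norms}\label{sec4}

\begin{theorem}\label{thm:lower}
For every $\alpha\in(0,1)$, there exist $c>0$ and SPD tridiagonal matrices with arbitrarily large condition number $\kappa$ for which BiCGSTAB, with $B=R_0^\bullet$ equal to the first unit vector, satisfies
\[
\|R_k\|\ge ce^{ck}\quad\text{for all }0\le k\le\kappa^\alpha.
\]
\end{theorem}

The matrix is built in stages whose eigenvalues increase geometrically. The small roots from the earlier stages amplify the residual at the eigenvalues of the next stage. We then force the polynomial part into a slow zigzag that cannot remove this amplification, while CG makes almost no progress. The symbols introduced below are local to this section.

\subsection{Tridiagonal matrices}

Let $A$ be SPD and tridiagonal, with rows numbered from $0$, and let $B=e_0$. Write its $(k,k+1)$ entry as $-a_k<0$, and call $a_k$ a \emph{link}. Let $A_k$ be the leading submatrix on rows $0,\dots,k$, and set $d_k(x):=\det(xI-A_k)/\det(xI-A_{k-1})$. Thus, $1/d_k(x)$ is the last diagonal entry of $(xI-A_k)^{-1}$.

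The Lanczos polynomials satisfy $p_k(A)e_0=e_k$ and $|p_{k+1}|=|p_k||d_k|/a_k$, and $R_k^L=e_k/p_k(0)$. With $g_k(x):=\prod_{i=1}^k(x-\xi_i)$ and $Z_k:=|g_k(0)p_k(0)|$, equations \eqref{form} and \eqref{root} become
\begin{align}
\xi_k=\Phi_k:=\frac{e_k^\top A^2g_{k-1}(A)^2e_k}{e_k^\top A\,g_{k-1}(A)^2e_k},\qquad \|R_k\|=\frac{\|g_k(A)e_k\|}{Z_k}.\label{tri}
\end{align}
These expressions depend only on rows $0,\dots,2k$. For any real numbers $\xi_i$, the vectors $g_{k-1}(A)e_k$ and $g_k(A)e_k$ are nonzero, because their entries in rows $1$ and $0$, respectively, are products of links up to sign.

Every eigenpair $(\lambda,v)$ of $A$ satisfies, for $k\le i$,
\begin{align}
|v_k|&=|v_i|\prod_{l=k}^{i-1}\frac{a_l}{d_l(\lambda)}&&\text{if $\lambda$ exceeds all eigenvalues of $A_{i-1}$},\label{E1}\\
|v_k|&\le\frac{a_i|v_{i+1}|}{\mathrm{dist}(\lambda,\mathrm{spec}\,A_i)}&&\text{if }\lambda\notin\mathrm{spec}\,A_i.\label{E2}
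\end{align}
The first follows from $v_k=p_k(\lambda)v_0$, and the second from rows $0,\dots,i$ of $Av=\lambda v$.

We divide $A$ into diagonal blocks, called \emph{pieces}. Suppose that a piece of order $b$ contains row $k$ and is attached to the rest of $A$ by links of size at most $\eta$. Let $(\nu,u)$ be a unit eigenpair of the piece, where $\nu$ is at distance at least one from its other eigenvalues. Let $\Pi$ be the spectral projector of $A$ for $[\nu-\rho,\nu+\rho]$, with $\rho\le1/(4\sqrt b)$. Then,
\begin{align}
\bigl|\,\|\Pi e_k\|-|u_k|\,\bigr|\le3\eta/\rho.\label{E3}
\end{align}
Indeed, each unit eigenvector of the piece, padded with zeros, has a residual of at most $2\eta$ with respect to $A$. Hence, $\|(I-\Pi)u\|\le2\eta/\rho$, and $\|\Pi u'\|\le4\eta$ for the other eigenvectors $u'$. Expanding $e_k$ in these vectors gives \eqref{E3}.

\subsection{Construction of the matrix}

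We prescribe a compact interval $I_k$ for each root and define a matrix $A(\xi)$ for every $\xi\in\prod_kI_k$. A fixed point argument will then select $\xi$.

Fix an integer $q\ge3$, take $M$ large depending on $q$, and take an odd integer $m_1$ large depending on $M$. Set $Q:=M^q$. In a stage that begins after row $m\ge m_1$, the notation $X\lesssim Y$ means $X\le e^{\epsilon m}Y$, where $\epsilon\to0$ when first $m_1\to\infty$ and then $M\to\infty$. It absorbs every fixed power of $m$. We write $X\approx Y$ if $X\lesssim Y\lesssim X$. All estimates are uniform in $\xi$ and in the number of stages.

\paragraph{Initial part.}
Let $m=h=m_1$. Rows $0,\dots,m$ consist of pieces of order two with diagonal entries $h/2$ and link $1$. The links between these pieces, as well as $a_m$, equal a small constant $\epsilon_0\le m_1^{-60}$ that is chosen later. Set $I_k:=[h/2-1,h/2+1]$ for $1\le k\le m$.

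\paragraph{Pieces of a stage.}
A stage starts from a pair $(m,h)$ with $m\le h\le m^2$. The earlier pieces have their spectra in $[2,h-2]$, the earlier intervals lie in $(0,h]$, and
\begin{align}
\max_{0\le x\le h}|g_m(x)|\lesssim(h/2)^m.\label{inv}
\end{align}
The initial part has these properties. Set
\[
\sigma:=Mh,\quad \ell:=M^2h,\quad \mu:=Q\ell,\quad \nu_\pm:=\mu\pm\sigma,\quad \rho:=m^{-20},\quad \eta:=m^{-60}.
\]
Define $\vartheta$ by $(4\mu/h)^\vartheta=2^{1+1/q}$, and set $N:=m-\lceil\vartheta m\rceil$ and $j:=m+N+1$. As $M\to\infty$,
\[
\vartheta\to0,\qquad \vartheta M\to\infty,\qquad Q^{-\vartheta}\to y_*:=2^{-(q+1)/(q+2)}\in(0.5,\,0.58).
\]
Let $b:=2\lceil m^{1/4}\rceil$, let $T$ be the largest multiple of $b$ not exceeding $Qm/8$, and set $m':=j+1+T$ and $h':=\mu+\ell$. The new intervals are
\[
I_k:=\begin{cases}[\mu-\sigma/2,\,\mu+\sigma/2],&m<k\le j,\\ [\mu-2\sigma,\,\mu+2\sigma],&k=j+1,\\ [\mu/2,\,\mu/2+\ell],&j+1<k\le m'.\end{cases}
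\]
For fixed $y>0$, we have $g_{j+1}(\mu+y\ell)/|g_{j+1}(\ell)|\approx Q^{m-N}y^N\approx(y/y_*)^m$. Moreover, $g_{j+1}$ increases beyond $\mu+2\sigma$. Hence, there is a unique $W>\mu+2\sigma$, continuous in $\xi$, with
\begin{align}
Wg_{j+1}(W)^2=\ell\,g_{j+1}(\ell)^2,\label{tie}
\end{align}
and $(W-\mu)/\ell\to y_*$. The stage consists of the following pieces.
\begin{itemize}
\item Rows $m+1,\dots,j-1$ form one piece with diagonal entries $h/2$ and links $h/4-1$. Its spectrum lies in $[2,h-2]$.
\item Rows $j$ and $j+1$ are pieces of order one with entries $\nu_-$ and $\nu_+$, respectively.
\item Rows $j+2,\dots,m'$ consist of $T/b$ copies of a piece $S$ of order $b$. Its links are alternately $c_1:=(W-\ell)/2$ and $c_2:=\ell/2-1$, beginning and ending with $c_1$. Its diagonal entries are $c_1+c_2+2$, except for the first and last, which are $c_1+2c_2+2$.
\end{itemize}

The piece $S$ has the eigenvector $(1,1,-1,-1,\dots)^\top$ for $\ell$ and the eigenvector $(1,-1,1,-1,\dots)^\top$ for $W$. Its other eigenvalues are
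\begin{align}
c_1+c_2+2\pm\sqrt{c_1^2+c_2^2+2c_1c_2\cos(2\pi i/b)},\qquad 0<i<b/2.\label{eigS}
\end{align}
To see this, write $S=\ell I+2c_1P_1-2c_2P_2$, where $P_1$ projects onto the differences $e_k-e_{k+1}$ across the links $c_1$, and $P_2$ onto the sums $e_k+e_{k+1}$ across the links $c_2$. The compression of $P_1$ to the range of $P_2$ is $\mathrm{tridiag}(-1/4,1/2,-1/4)$, and each of its eigenvectors generates an invariant plane with one of the pairs \eqref{eigS}. With $\gamma:=\ell/b^2\ge1$, these eigenvalues lie in $[2,\ell-\gamma]\cup[W-\ell+2,W-\gamma]$.

The next stage starts from $(m',h')$, and we mark its quantities with primes. We have $Qm/8\le m'\le Qm/4$, and hence $m'\le h'\le m'^2$. All but a fraction $O(1/Q)$ of the first $m'$ roots lie within $\ell/2$ of $h'/2$, so \eqref{inv} holds again.

\paragraph{Links between the pieces.}
The link $a_{j-1}$ and the links between copies of $S$ equal $\eta$. For $m<k\le j$, define
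\[
f_k(x):=|g_{k-1}(x)|\prod_{i=k}^{j-1}\frac{a_i}{d_i(x)},\qquad \Theta:=g_m(\nu_-)\,\frac{\eta\,(h/4-1)^{N-1}}{(\nu_--h)^N}.
\]
The remaining links are
\begin{align}
a_j:=d_j(\nu_+)\sqrt{\frac{\nu_-}{\nu_+}}\,\frac{f_{m+1}(\nu_-)}{f_{m+1}(\nu_+)},\qquad a_{j+1}:=(5M)^{-m},\qquad a_{m'}:=\frac{\eta\,g_{m'}(W)}{\Theta'}.\label{links}
\end{align}
The last one is absent in the final stage. Each entry depends continuously on $\xi$ and on the entries defined before it.

We check inductively that $a_m$ and all links between the pieces of the stage are at most $\eta$. If this holds up to row $j-1$, then $\mathrm{spec}\,A_{j-1}\subset[1,h-1]$, and
\begin{align}
x-h\le d_k(x)\le x\qquad(x\ge h,\ k<j).\label{piv}
\end{align}
Writing $r:=k-m-1$, we obtain for $m<k\le j$
\begin{align}
f_k(\nu_\pm)\gtrsim\mu^m\Bigl(\frac\sigma2\Bigr)^r\Bigl(\frac h{4\mu}\Bigr)^{N-r}\approx H_r:=\Bigl(\frac h2\Bigr)^m2^{m/q}(2M\mu)^r,\label{Hr}
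\end{align}
and also
\begin{align}
f_{m+1}(\nu_-)\le\Theta\le e^{2mh/\mu}f_{m+1}(\nu_-).\label{Theta}
\end{align}
Next, $d_j(\nu_+)=2\sigma-\eta^2/d_{j-1}(\nu_+)\in[\sigma,2\sigma]$, and \eqref{piv} gives
\[
\Bigl(\frac{\nu_--h}{\nu_+}\Bigr)^m\le\frac{f_{m+1}(\nu_-)}{f_{m+1}(\nu_+)}\le\Bigl(\frac{\nu_-}{\nu_+}\Bigr)^m\Bigl(\frac{\nu_+}{\nu_--h}\Bigr)^N\le e^{-2(\vartheta M-1)mh/\mu}.
\]
Thus, $a_j\le\eta$ and $a_j\gtrsim1$. Finally, \eqref{inv} and the definition of $\Theta'$ give $g_{m'}(W)\lesssim(h'/2)^{m'}$ and $\Theta'\gtrsim H_0'$ in the next stage. Hence,
\begin{align}
a_{m'}\le\eta\,2^{-m'/(2q)}\le\min(\eta',\,\eta Q^{-2m}).\label{curtain}
\end{align}
This completes the check. In particular, all eigenvalues of $A(\xi)$ are at least one.

\subsection{Dominant components of the residuals}

By the component of a vector \emph{near} $\nu$, we mean its spectral projection for $[\nu-\rho,\nu+\rho]$. Without changing \eqref{tri}, we replace $A$ by $A_{m'}$ when $m<k\le j+1$. When $j+1<k\le m'$, we truncate $A$ at the end of the next stage, if there is one. In both cases, $\|A\|_2\le m^3$.

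\begin{lemma}\label{lem:two}
For every $\xi\in\prod_kI_k$, the vector $y_k:=g_{k-1}(A)e_k$ has the following properties.
\begin{enumerate}
\item[(a)] For $m<k\le j+1$, it equals the sum of its components near $\nu_-$ and $\nu_+$, up to $O(m^{-30})\|y_k\|$. For $k\le j$, their norms are
\[
F_k^-:=f_k(\nu_-),\qquad F_k^+:=f_k(\nu_+)\,a_j/d_j(\nu_+),
\]
with relative errors $O(m^{-18})$.
\item[(b)] For $j+1<k\le m'$, it equals the sum of its components near $\ell$ and $W$, up to $O(m^{-30})\|y_k\|$. Their norms are $|g_{k-1}(\ell)|/\sqrt b$ and $g_{k-1}(W)/\sqrt b$, with relative errors $O(m^{-18})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The formulas for the norms follow from \eqref{E1} and \eqref{E3}. Here, we use that the products involved have at most $m^2$ factors, each of which has a relative variation $O(\rho)$ near the point in question. It remains to bound the other components. Note that $\sum_v v_i^2=1$ for each $i$, where the sum is over the unit eigenvectors.

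(a) By \eqref{Hr}, $\|y_k\|\gtrsim H_r$; for $k=j+1$, this follows from the component near $\nu_+$. The spectrum of $A_{m'}$ lies in $[1,\ell+1]\cup[\mu-\ell,\mu+\ell]$. Consider an eigenpair $(\lambda,v)$ with $|\lambda-\nu_\pm|>\rho$. If $\lambda\le h$, then \eqref{inv} gives
\[
|g_{k-1}(\lambda)|\lesssim(h/2)^m\mu^r\le2^{-m/q}H_r.
\]
If $\lambda>h$, its distance from $\mathrm{spec}\,A_{j+1}$ is at least $\rho/2$. By \eqref{E2}, $|v_i|\lesssim a_{j+1}|v_{j+2}|$ for $i\le j+1$. For $\lambda\le2h$, it follows that
\[
|g_{k-1}(\lambda)v_k|\lesssim a_{j+1}(2h)^m\mu^r|v_{j+2}|\le(4/5)^mH_r|v_{j+2}|.
\]
For $\lambda>2h$, we also use \eqref{E1} with $a_i/d_i(\lambda)\le h/(2\lambda)$, and the inequality $\lambda(|\lambda-\mu|+2\sigma)\le2\ell\mu$, which holds on the spectrum. We obtain
\begin{align*}
|g_{k-1}(\lambda)v_k|&\lesssim a_{j+1}\lambda^m(|\lambda-\mu|+2\sigma)^r\Bigl(\frac h{2\lambda}\Bigr)^{N-r}|v_{j+2}|\\
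&\lesssim a_{j+1}\mu^{m-N}\Bigl(\frac h2\Bigr)^N(4M^2\mu)^r|v_{j+2}|\approx a_{j+1}2^N(2M)^rH_r|v_{j+2}|\lesssim(4/5)^mH_r|v_{j+2}|.
\end{align*}
Summing the squares proves (a).

(b) First, let $\lambda\in(0,\ell-\gamma/2]$. Each of the first $m$ roots contributes at most $\max(\lambda/\ell,1/3)\le e^{-(\ell-\lambda)/\ell}$ to $|g_{k-1}(\lambda)/g_{k-1}(\ell)|$. There are at most $Qm/6$ other roots, and each contributes at most $e^{3(\ell-\lambda)/\mu}$. The ratio is therefore at most $e^{-m/(4b^2)}$.

Second, let $\lambda\in[W-\ell,W-\gamma/2]$. Since $y_*>1/2$, each of the $N+2$ roots in $[\mu-2\sigma,\mu+2\sigma]$ satisfies $|\lambda-\xi_i|\le W-\xi_i-\gamma/2$. The other roots are less than $\lambda$. Hence, $|g_{k-1}(\lambda)|/g_{k-1}(W)\le e^{-N/(2b^2)}$. Both ratios decay faster than any power of $m$.

Every remaining eigenvalue that is not within $\rho$ of $\ell$ or $W$ has a distance of at least $\rho/2$ from $\mathrm{spec}\,A_{m'}$. In the final stage, there is no such eigenvalue. Otherwise, by \eqref{E2}, their total contribution is at most
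\begin{align}
(2a_{m'}/\rho)\,\|g_{k-1}(A)e_{m'+1}\|.\label{future}
\end{align}
For $0<\lambda<W$, we have $|g_{k-1}(\lambda)|/g_{k-1}(W)\le(3Q)^{N+2}(1+4/Q)^T\le Q^{2m}$. For $\lambda\ge W$, this ratio is at most $g_{m'}(\lambda)/g_{m'}(W)$. Part (a) for the next stage, with \eqref{links} and \eqref{Theta}, gives $\|g_{m'}(A)e_{m'+1}\|\le2\Theta'$. By \eqref{links} and \eqref{curtain}, the quantity \eqref{future} is thus at most $6(\eta/\rho)g_{k-1}(W)$. This proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take the initial part followed by $J$ stages. Map $\xi\in\prod_kI_k$ to the vector whose $k$th entry is the point of $I_k$ nearest to $\Phi_k$, where $\Phi_k$ is evaluated with $\xi$ and $A(\xi)$. This map is continuous, so it has a fixed point $\xi$ by Brouwer's theorem. We show that $\Phi_k\in I_k$ for all $k$ at this point. Then, $\xi_k=\Phi_k$, and $\xi$ is the actual sequence of roots of BiCGSTAB for $A(\xi)$.

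\paragraph{The roots.}
Consider the initial part, and let $\epsilon_0\to0$. By induction on $k\le m_1$, $\Phi_k$ tends to the $k$th root of the minimal residual iteration for the two eigenvalues $h/2\pm1$ with equal initial weights. That root lies strictly between them. The convergence is uniform in $J$, because the entries in the first $2m_1+1$ rows are uniformly bounded. We fix $\epsilon_0$ so small that $\Phi_k\in I_k$ for $k\le m_1$.

For $m<k\le j$ in any stage, set $x_k:=\log\bigl(\nu_+(F_k^+)^2/(\nu_-(F_k^-)^2)\bigr)$. By \eqref{links}, $x_{m+1}=0$. Lemma~\ref{lem:two} gives
\[
\Phi_k=\frac{\nu_-+\nu_+e^{x_k}}{1+e^{x_k}}+O(m^{-10}).
\]
As long as $|x_k|\le1/2$, this lies in $I_k$, and $(\nu_+-\xi_k)/(\xi_k-\nu_-)=e^{-x_k}+O(m^{-10})$. Hence, for $k<j$,
\[
x_{k+1}=-x_k+E_k+O(m^{-10}),\qquad E_k:=2\log\bigl(d_k(\nu_+)/d_k(\nu_-)\bigr).
\]
By \eqref{piv}, $E_k=O(\sigma/\mu)$. The recursion $d_{k+1}(x)=x-h/2-(h/4-1)^2/d_k(x)$ contracts differences by a factor of at most $1/2$ at $x=\nu_\pm$. Thus, the total variation of $E_k$ is $O(h/\mu)$, and its alternating sums are $O(\sigma/\mu)$. By induction, $|x_k|\le1/2$ for all $k\le j$. For $k=j+1$, the lemma gives $\Phi_k\in[\nu_--1,\nu_++1]\subset I_k$.

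For $j+1<k\le m'$, set $x_k:=\log\bigl(Wg_{k-1}(W)^2/(\ell g_{k-1}(\ell)^2)\bigr)$. By \eqref{tie}, $x_{j+2}=0$. The same argument gives $x_{k+1}=-x_k+O(m^{-10})$. Hence, $x_k=O(m^{-8})$ and $\Phi_k=(\ell+W)/2+O(m^{-5})\in I_k$.

\paragraph{The residual norms.}
For $m<k\le j$, Lemma~\ref{lem:two} and \eqref{tri} give $\|R_k\|\ge u_k:=f_k(\nu_-)/Z_k$. Since $|d_k(0)|$ is at most the $k$th diagonal entry,
\begin{align}
\frac{u_{k+1}}{u_k}=\frac{|\nu_--\xi_k|\,d_k(\nu_-)}{\xi_{k+1}|d_k(0)|}\ge\frac M2\quad(m<k<j),\qquad u_j\ge(M/2)^Nu_{m+1}.\label{gain}
\end{align}
We show that the rest of the stage loses at most a factor $C^m$, where $C$ denotes an absolute constant.

Let $k=j+1$, and let $\Pi$ project near $\nu_-$. The identity $(A-\nu_+I)e_{j+1}=-a_je_j-a_{j+1}e_{j+2}$ gives $3\sigma\|\Pi e_{j+1}\|\ge a_j/2-a_{j+1}\gtrsim1$. Thus, the components of $e_{j+1}$ near both $\nu_-$ and $\nu_+$ have norms $\gtrsim1$. One of these two points is at distance at least $\sigma$ from $\xi_{j+1}$. Furthermore, $|g_j(\nu_\pm)|\gtrsim3^{-m}f_j(\nu_-)$ and $Z_{j+1}\lesssim Z_j$. Hence, $\|R_{j+1}\|\ge C^{-m}u_j$.

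For $k>j+1$, set $u_k:=g_k(W)/Z_k$, so that $\|R_k\|\ge u_k/(2\sqrt b)$. As $M^\vartheta\le2$,
\[
u_{j+2}\gtrsim a_ja_{j+1}(M/3)^Nu_j\ge C^{-m}u_j.
\]
Each later root contributes $(W-\xi_k)/\xi_k\ge1-4/Q$ to $u_k$, and these factors have a product of at least $e^{-m}$.

It remains to bound the growth of $|p_k(0)|$. Within a copy of $S$, the numbers $|d_k(0)|$ are at most the corresponding pivots of $S$ alone. By \eqref{eigS}, the identity $\prod_{0<i<b/2}(2-2\cos(2\pi i/b))=b/2$, and $b^2/c_2\to0$,
\[
\det S\le\ell W(c_1c_2)^{b/2-1}\prod_{0<i<b/2}\Bigl(2-2\cos\frac{2\pi i}b+\frac{12}{c_2}\Bigr)\le b\,\ell W(c_1c_2)^{b/2-1}.
\]
Therefore, a complete copy and its outgoing link $\eta$ multiply $|p_k(0)|$ by at most $b\ell W/(c_1\eta)\le m^{70}$. Part of a copy multiplies it by at most $(3Q)^b$. The total factor is at most $m^{70T/b}(3Q)^b\lesssim1$.

Combining these estimates with \eqref{gain}, we obtain for large $M$
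\[
\|R_k\|\ge u_{m+1}\quad(m<k\le m'),\qquad u_{m'}\ge e^mu_{m+1}.
\]
By \eqref{links} and \eqref{Theta}, the next stage starts with
\[
u_{m'+1}=\frac{\eta\,u_{m'}}{\xi_{m'+1}|d_{m'}(0)|}\cdot\frac{f'_{m'+1}(\nu_-')}{\Theta'}\ge e^{-m/2}u_{m'}\ge e^{m/2}u_{m+1},
\]
where we used $2m'h'/\mu'\le m/(2M^2)$. All indices of that stage are at most $Q^2m$. The number $u_{m_1+1}$ and the residual norms of the initial part have positive lower bounds that are independent of $J$. Hence, $\|R_k\|\ge ce^{ck}$ up to the last row, with $c>0$ independent of $J$.

The index of the last row is at least $(M^q/8)^Jm_1$, whereas $\kappa\le(2M^{q+2})^Jm_1$. The diagonal entries show that $\kappa\to\infty$ as $J\to\infty$. We complete the proof by choosing $q$ with $q/(q+2)>\alpha$ and then $M$ with $M^q/8\ge(2M^{q+2})^\alpha$. \qed

\medskip
Theorem~\ref{thm:lower} carries over to both Gl-BiCGSTAB and Bl-BiCGSTAB for every $s$, by taking $A\otimes I_s$ and $B=e_0\otimes I_s/\sqrt s$. For the global method, it also carries over to Gaussian right-hand sides with $R_0^\bullet=B$, although the matrix is then much larger. Repeat each eigenvalue with a multiplicity asymptotically proportional to its weight $v_0^2$. The relative residual norms depend continuously on the weights, so the law of large numbers gives the same growth, with a smaller $c$, with probability arbitrarily close to one.

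\section{Fast convergence for separated eigenvalues}\label{sec5}

Let $A$ be diagonalizable with an eigenvector matrix of condition number $\zeta$, and let its eigenvalues lie in the open right half-plane. For $t>0$, let $\mathcal Y_t\subset\mathbb R^n$ be the invariant subspace for the eigenvalues with $\mathrm{Re}(1/\lambda)\le t$. We assume that
\begin{align}
0<y^\top A^{-1}y\le\tfrac32\,t\,y^\top y\qquad(t>0,\ 0\ne y\in\mathcal Y_t).\label{H}
\end{align}
This holds whenever $A$ is normal. It also holds when the eigenvalues are real, $A+A^\top$ is positive definite, and $\zeta\le2$, because $A^{-1}-(t/2)I$ then has a norm of at most $t$ on $\mathcal Y_t$.

Write $B=B_1+\dots+B_N$, where $AB_i=\lambda_iB_i$, $B_i\ne O$, and the $\lambda_i$ are distinct. With $\lambda_0:=0$ and $t_i:=\mathrm{Re}(1/\lambda_i)$ for $i\ge1$, define
\[
\Delta:=\frac{\min_{0\le i<l\le N}|\lambda_i-\lambda_l|}{\max_i|\lambda_i|},\qquad \tau:=\frac{\max_it_i}{\min_it_i},\qquad \varepsilon_k:=\min_{\substack{\deg p\le k\\ p(0)=1}}\ \max_{1\le i\le N}|p(\lambda_i)|.
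\]
The standard eigenvalue bound for $k$ steps of global GMRES is $\zeta\varepsilon_k$.

\begin{theorem}\label{thm:fast}
There is an absolute constant $C$ such that Gl-BiCGSTAB does not break down and satisfies
\begin{align}
\|R_k\|\le\|R_k'\|\le\Bigl(\frac{2\zeta\tau}{\Delta\delta}\Bigr)^{C(1+\log\tau)}\varepsilon_k\qquad(1\le k\le N)\label{fast}
\end{align}
in each of the following cases.
\begin{enumerate}
\item[(a)] $A$ is as above and satisfies \eqref{H}, $R_0^\bullet$ has independent standard Gaussian entries, and $0<\delta<1$. The conclusion holds with probability at least $1-\delta$.
\item[(b)] $A$ is SPD, $R_0^\bullet=B$, $\zeta=1$, and $\delta:=\min_i\|B_i\|$. The conclusion is deterministic.
\end{enumerate}
\end{theorem}

Scale $A$ so that $\max_i|\lambda_i|=1$. We call a number \emph{moderate} if it is bounded by an absolute power of $2\zeta\tau/(\Delta\delta)$. A packing argument gives $N\le9/\Delta^2$, so $N$ is moderate. For any scalars $c_i$,
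\begin{align}
\zeta^{-1}\max_i|c_i|\|B_i\|\le\Bigl\|\sum_ic_iB_i\Bigr\|\le N\max_i|c_i|\|B_i\|.\label{equiv}
\end{align}
We have $L(f)=\sum_iw_if(\lambda_i)$ with $w_i:=\mathrm{tr}({R_0^\bullet}^\top B_i)$. For $k<N$, set $h_k:=L(\pi_k^2)=D_{k+1}/D_k$ and
\[
\psi_k:=\frac{\pi_k}{\sqrt{|h_k|}},\qquad \chi_k(z):=\sum_i\frac{w_i\psi_k(\lambda_i)}{z-\lambda_i},\qquad G_k:=\psi_k\chi_k.
\]
Since $(f(z)-f(x))/(z-x)$ has a degree less than that of $f$, orthogonality gives
\begin{align}
f(z)\chi_k(z)=\sum_i\frac{w_if(\lambda_i)\psi_k(\lambda_i)}{z-\lambda_i}\qquad(\deg f\le k).\label{pf}
\end{align}
Let $\Gamma_i$ be the circle $|z-\lambda_i|=\Delta/2$.

\begin{lemma}\label{lem:reg}
With probability at least $1-\delta$ in case (a), and always in case (b), no breakdown occurs and the following hold with a moderate $\Lambda$, for all $i$ and $1\le k<N$:
\begin{enumerate}
\item[(i)] $\Lambda^{-1}\|B_i\|\le|w_i|\le\Lambda\|B_i\|$;
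\item[(ii)] $|w_i||\psi_k(\lambda_i)|^2\le\Lambda$;
\item[(iii)] $|G_k(0)|$ and the geometric mean of $|G_k|$ on $\Gamma_i$ are at least $1/\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (b), $w_i=\|B_i\|^2$ and $\sum_iw_i\psi_k(\lambda_i)^2=1$, which gives (i) and (ii). By \eqref{pf}, $|G_k(0)|\ge1$, and $|G_k(z)|\ge|\mathrm{Im}\,G_k(z)|\ge\frac49|\mathrm{Im}\,z|$ on $\Gamma_i$. The geometric mean of $|\mathrm{Im}\,z|$ on $\Gamma_i$ is $\Delta/4$, which gives (iii).

In case (a), $L$ depends only on the projection $g$ of $R_0^\bullet$ onto the real span of the matrices $A^iB$. This is a standard Gaussian vector of dimension $N$. We have $|w_i|\le\|g\|\|B_i\|$, and the real or imaginary part of $w_i$ is Gaussian with a variance of at least $\|B_i\|^2/2$. Hence, with probability at least $1-\delta/3$, $\|g\|$ is moderate and (i) holds.

For $k\le N$, the polynomial $D_k(g)$ is not identically zero. Indeed, $g$ can be chosen so that $L(x^i)=0$ for $i<k-1$ and $L(x^{k-1})=1$, which gives $D_k=\pm1$.

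Any nonzero complex polynomial $P(g)$ of degree at most $N$ satisfies
\begin{align}
\Pr\bigl(\|\nabla P\|>t\sqrt N\,|P|\bigr)\le N^3/t.\label{anti}
\end{align}
To see this, fix all coordinates but one. Then, $|P'/P|>t$ is possible only within a distance $N/t$ of one of at most $N$ zeros, which has a probability of at most $N^2/t$. A union bound over the coordinates gives \eqref{anti}.

Let a dot denote a directional derivative with respect to $g$. As $\deg\dot\pi_k<k$, we have $\dot h_k=\dot L(\pi_k^2)$; that is, $\nabla h_k=\pi_k(A)^2B$. Applying \eqref{anti} to the $D_k$ shows that, with probability at least $1-\delta/3$, $\|\psi_k(A)^2B\|$ is moderate for all $k<N$. With \eqref{equiv} and (i), this gives (ii).

Fix $z=0$ or $z\in\Gamma_i$, and set $\tilde\chi:=L(\pi_k/(z-x))$. For the fixed polynomial $f(x):=(\pi_k(z)-\pi_k(x))/(z-x)$, differentiating the orthogonality relations gives $\dot L(\pi_kf)+L(\dot\pi_kf)=0$. Together with \eqref{pf} for $\dot\pi_k$, this yields
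\[
\pi_k(z)\nabla\tilde\chi-\tilde\chi\,\nabla\pi_k(z)=(zI-A)^{-1}\pi_k(A)^2B.
\]
The right-hand side is nonzero for $k<N$. By Cramer's rule, $D_k\tilde\chi$ and $D_k\pi_k(z)$ are therefore nonzero polynomials in $g$ of degree at most $N$. In particular, $\pi_k(0)\ne0$ almost surely. Since $\omega_k>0$ by \eqref{H}, no breakdown occurs.

We apply \eqref{anti} to these two polynomials. With probability at least $1-2N^3/t$, it follows from \eqref{equiv} that
\[
|h_k|\le\|g\|\,\|\pi_k(A)^2B\|\le3\zeta N\|g\|\,\|(zI-A)^{-1}\pi_k(A)^2B\|\le6t\zeta N^{3/2}\|g\|\,|h_kG_k(z)|.
\]
Thus, $Y(z):=(6\zeta N^{3/2}\|g\||G_k(z)|)^{-1}$ satisfies $\Pr(Y(z)>t)\le2N^3/t$, and hence $\mathbb E\sqrt{Y(z)}\le3N^{3/2}$. The geometric mean of $\sqrt Y$ on $\Gamma_i$ is at most its arithmetic mean, so its expectation obeys the same bound. Markov's inequality and a union bound give (iii), with an additional failure probability of at most $\delta/3$.
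\end{proof}

The next lemma is the key step. It shows that a stabilizing polynomial cannot be much larger on a later normalized Lanczos vector than on the current one.

\begin{lemma}\label{lem:future}
Under (i)--(iii), there is a moderate $\Lambda_1$ such that, for $1\le k\le l<N$ and $\deg f\le k$,
\[
\max_i|f(\lambda_i)\psi_l(\lambda_i)|\|B_i\|\le\Lambda_1\max_i|f(\lambda_i)\psi_k(\lambda_i)|\|B_i\|.
\]
\end{lemma}

\begin{proof}
Let $F:=\max_i|w_if(\lambda_i)\psi_k(\lambda_i)|$. On $\Gamma_i$, \eqref{pf} and (ii) give $|f\chi_k|\le2NF/\Delta$ and $|\psi_k\chi_l|\le2N\Lambda/\Delta$. Moreover,
\[
f\chi_l=(f\chi_k)(\psi_k\chi_l)/G_k.
\]
The function $(z-\lambda_i)f(z)\chi_l(z)$ is analytic on and inside $\Gamma_i$, and its value at the center is $w_if(\lambda_i)\psi_l(\lambda_i)$. By Jensen's formula, the modulus of this value is at most the geometric mean of the modulus on $\Gamma_i$. By (iii), it is at most $2N^2\Lambda^2F/\Delta$. The claim follows from (i).
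\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Since $R_N'=O$, we consider $1\le k<N$. Define
\[
V_k(i):=|\Omega_{k-1}(\lambda_i)|\,\|B_i\|\max_{k\le l<N}|\psi_l(\lambda_i)|,\qquad V_k:=\max_iV_k(i).
\]
Then, $V_1$ is moderate by (i) and (ii), and
\begin{align}
V_{k+1}(i)\le|1-\omega_k\lambda_i|\,V_k(i).\label{Vstep}
\end{align}
By \eqref{H}, $|1-\omega_k\lambda_i|\le3/\Delta$. Furthermore, $|1-\omega_k\lambda_i|\le1$ whenever $\omega_k\le2t_i$.

Set $U:=A\Omega_{k-1}(A)\psi_k(A)B$, so that $\omega_k=\langle A^{-1}U,U\rangle_F/\|U\|^2$. By Lemma~\ref{lem:future} and \eqref{equiv}, $\|U\|\ge V_k/\Lambda_2$ for a moderate $\Lambda_2\ge1$. Let $T_m:=(5/6)^m\max_it_i$, and let $J=O(1+\log\tau)$ be the least index with $T_J<\min_it_i$. Set
\[
M_m(k):=\max\{V_k(i):t_i>T_m\},
\]
so that $M_0(k)=0$ and $M_J(k)=V_k$. For $1\le m\le J$, we distinguish two cases, with $\Lambda_3:=40\sqrt\tau N\Lambda_2$.

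Suppose first that $M_{m-1}(k)\le V_k/\Lambda_3$. Split $U=U_1+U_2$, where $U_2$ consists of the components with $t_i>T_{m-1}$. Then, $\|U_2\|\le\|U\|/(40\sqrt\tau)$. By \eqref{H}, $\langle A^{-1}U,U\rangle_F^{1/2}$ is a norm of $U$, and the triangle inequality gives
\[
\sqrt{\omega_k}\,\|U\|\le\sqrt{\tfrac32T_{m-1}}\,\bigl(\|U_1\|+\sqrt\tau\,\|U_2\|\bigr)\le1.05\sqrt{1.8\,T_m}\,\|U\|.
\]
Hence, $\omega_k\le2T_m$, and \eqref{Vstep} yields $M_m(k+1)\le M_m(k)$.

Otherwise, \eqref{Vstep} yields $M_m(k+1)\le(3/\Delta)V_k\le(3\Lambda_3/\Delta)M_{m-1}(k)$. The two cases together imply
\[
\max_kM_m(k)\le\max\Bigl\{V_1,\ \frac{3\Lambda_3}\Delta\max_kM_{m-1}(k)\Bigr\},
\]
and therefore, $V_k\le(3\Lambda_3/\Delta)^JV_1$ for all $k$.

Finally, apply \eqref{pf} at $z=0$ to a polynomial that attains $\varepsilon_k$. By (i) and (ii), $|\chi_k(0)|\le\Lambda_4\varepsilon_k$ for a moderate $\Lambda_4$. By (iii),
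\[
\|R_k'\|=\frac{\|\Omega_{k-1}(A)\psi_k(A)B\|}{|\psi_k(0)|}\le NV_k\frac{|\chi_k(0)|}{|G_k(0)|}\le N\Lambda\Lambda_4V_k\,\varepsilon_k.
\]
This proves \eqref{fast}.
\end{proof}

As $\varepsilon_k\le1$, the factor in \eqref{fast} bounds all residual peaks. It is therefore an a priori estimate of the exact arithmetic value of the term $\max_j\|R_j\|$ in the residual gap bound of \cite[Theorem~2.1]{AIM1}. For an SPD matrix, we have $\tau\le\min(\kappa,1/\Delta)$, and the Chebyshev bound on $\varepsilon_k$ shows that
\[
O\Bigl(\sqrt\kappa\,\Bigl(\log\frac1\varepsilon+\log(2\kappa)\log\frac2{\Delta\delta}\Bigr)\Bigr)
\]
iterations suffice. Hence, the $\sqrt\kappa$ rate is retained up to logarithmic factors whenever $1/(\Delta\delta)$ is polynomial in $\kappa$. By Theorem~\ref{thm:lower}, the factor in case (b) cannot be replaced by a quasi-polynomial function of $\kappa$ alone.

\section{Concluding remarks}\label{sec6}

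We have shown that, for SPD matrices and the default shadow residual, the worst-case iteration count of BiCGSTAB has exponent one in the condition number. The same holds for the global method and, in the absence of breakdown, for the block method. The residual peaks can be as large as $\exp(c\kappa^\alpha)$ for any $\alpha<1$, although the residual norms of the underlying CG method never exceed $\sqrt\kappa$. Under the assumptions of Theorem~\ref{thm:fast}, the peaks of the global method are only quasi-polynomial, and the eigenvalue bound of GMRES holds up to the same factor.

Our analysis is restricted to exact arithmetic. In particular, the matrices in section~\ref{sec4} have exponentially small entries, and we do not claim that their behavior persists in a fixed precision. The lower bound concerns the non-smoothed residuals. We have not optimized the constants, and we do not know whether the factor $\log\tau$ in the exponent of \eqref{fast} is necessary. Strongly nonnormal matrices and a block version of Theorem~\ref{thm:fast} remain open.

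\end{document}
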